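# The best efficiency that a C-divergence can guarantee in finite discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract** A C-divergence is specified by an index $\alpha$ and a convex generator $N$. Maji et al. (2019) showed that all their smooth generators give the same asymptotic efficiency at the model. We determine how much can be gained by allowing every convex generator, possibly changing with the sample size. For a scalar parameter, we consider the worst efficiency over finite models as the largest share of the Fisher information carried by one cell tends to zero. If $\alpha\ne0$, this guaranteed efficiency is zero for every fixed generator of Maji et al. If $\alpha<-1/2$, it is zero for all generators. If $\alpha\ge-1/2$, its maximum is exactly
$$e_\alpha=\frac{2\,\Gamma(\alpha+3/2)^2}{\sqrt\pi\,\Gamma(2\alpha+3/2)},$$
and it is attained by $N(\delta)=|\delta|^{2+2\alpha}$. For $\alpha>-1/2$, we characterize all fixed generators that attain the maximum. For $\alpha\ge0$ and symmetric models with many cells of comparable probability, we also find the best generator tailored to the model, among those satisfying a polynomial growth condition.

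**Keywords** C-divergence · Density power divergence · Disparity generating function · Least power regression · Minimax efficiency

## 1 Introduction

Density-based minimum divergence methods have two standard ways of controlling outliers. Disparities transform the Pearson residual by a convex function (Lindsay 1994). The density power divergence (DPD) weights each observation by a power $\alpha$ of the model density (Basu et al. 1998). The second device gives a bounded influence function in the usual models when $\alpha>0$, but it costs efficiency. The C-divergences of Maji et al. (2019), used earlier by Mattheou et al. (2009) and Vonta and Karagrigoriou (2010), combine the index $\alpha$ with a free convex generator $N$. It is natural to ask how much of the efficiency lost through $\alpha$ can be recovered through $N$.

The existing theory suggests that none can. By Corollary 5 of Maji et al. (2019), the limiting distribution at the model is that of the minimum DPD estimator, whatever the generator. Ghosh (2015) had found the same for the S-divergences. The combined generators in Sect. 7.5 of Maji et al. reduce the mean square error in small samples, but they too are quadratic at the origin. The closest optimality result known to us is that of Roy et al. (2026), who minimize a worst-case variance under a breakdown constraint within the generalized alpha-beta family. Their free function is applied outside the integrals, and the function of the residual is fixed. Here we optimize the function of the residual.

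We show that the quadratic behavior of $N$ at the origin is an expensive restriction. For $\alpha\neq0$, a fixed locally quadratic generator has efficiency arbitrarily close to zero in suitable finite models. To avoid this, a generator must vanish to order $2+2\alpha$. For $\alpha\ge-1/2$, the efficiency of $|\delta|^{2+2\alpha}$ is bounded away from zero over all finite one-parameter models. It tends to the model-free constant $e_\alpha$ as the information is spread over many cells, and no sequence of convex generators guarantees more. For example, $e_{1/2}=8/(3\pi)$ and $e_1=3/5$.

The number $e_\alpha$ is the classical efficiency of least $(2+2\alpha)$th power regression under normal errors (Huber 1973; Nyquist 1983). Our contribution is to show that it is the exact limit for the C-divergence family. We use the convexity method of Pollard (1991) and Hjort and Pollard (1993), and a Cauchy–Schwarz argument familiar from optimal estimating functions (Godambe 1960).

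Section 2 fixes the setting, and Sect. 3 states the main theorem and reduces it to a regression problem. Section 4 studies the optimal generator. Section 5 proves the bounds on all other generators. An example and concluding remarks follow in Sects. 6 and 7.

Throughout, $q=2+2\alpha$. The variable $Z$ is standard normal with density $\phi$, and $\mu_r=E|Z|^r$, so that $e_\alpha=\mu_q^2/\mu_{2q-2}$. For a function $N$, we write $\bar N(y)=N(y)+N(-y)$.

## 2 Background: generators, models and efficiency

### 2.1 The C-divergence family

For probability vectors $g$ and $f>0$ on a finite set, the C-divergence is
$$C(g,f)=\sum_xN(\delta(x))f^{1+\alpha}(x),\qquad \delta(x)=\frac{g(x)}{f(x)}-1. \tag{1}$$
A *generator* is a continuous convex function $N:[-1,\infty)\to[0,\infty]$ that is finite on $(-1,\infty)$ and vanishes exactly at $0$. It is *regular* if it is strictly convex and thrice differentiable with $N''(0)=1$, as in Maji et al. (2019). A *rule* $\mathbf N=(N_n)$ is a nonrandom sequence of generators, one for each sample size. A fixed generator is a constant rule.

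Let $d_n$ be the vector of relative frequencies of an i.i.d. sample of size $n$. The estimator $\hat\theta_n$ is a global minimizer of $C(d_n,f_\theta)$, computed with $N_n$. Ties may be broken by any function of $d_n$.

### 2.2 Finite models and guaranteed efficiency

A *finite model* $\mathcal F$ consists of strictly positive probability vectors $f_\theta$, indexed by a compact set $\Theta\subset\mathbb R^p$, and a true value $\theta_0$ interior to $\Theta$. We assume that $\theta\mapsto f_\theta$ is continuous and one-to-one. We also assume that it is differentiable at $\theta_0$, with score $u(x)$ and nonsingular Fisher information $\mathcal I$. The model is *scalar* if $p=1$. Put
$$b_x=f_{\theta_0}^{1/2}(x),\qquad a_x=b_x\,\mathcal I^{-1/2}u(x),\qquad \hat t_n=\sqrt n\,\mathcal I^{1/2}(\hat\theta_n-\theta_0).$$
Then
$$\sum_xb_x^2=1,\qquad\sum_xb_xa_x=0,\qquad\sum_xa_xa_x^{\mathrm T}=I_p. \tag{2}$$
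Conversely, any real numbers $a_x$ and $b_x>0$ satisfying (2) arise from the scalar model $f_\theta(x)=b_x^2+\theta a_xb_x$, with $\theta$ in a small interval around $\theta_0=0$.

The *leverage* of the model is $\ell(\mathcal F)=\max_x|a_x|^2$. For a scalar model, it is the largest share of the information carried by one cell. It is small, for instance, in a binomial model with many trials or a finely grouped normal model.

For scalar models, define the efficiency by
$$\frac1{\mathrm{eff}(\mathbf N,\mathcal F)}=\sup_{B>0}\ \limsup_{n\to\infty}E\min(\hat t_n^{\,2},B).$$
This is the usual efficiency relative to maximum likelihood whenever $\hat t_n$ has a centered normal limit. The *guaranteed efficiency* of a rule is
$$\mathrm{GE}(\mathbf N)=\lim_{\ell\downarrow0}\ \inf\{\mathrm{eff}(\mathbf N,\mathcal F):\mathcal F\text{ scalar},\ \ell(\mathcal F)\le\ell\}. \tag{3}$$
The infimum can only increase as $\ell$ decreases. An upper bound on GE is therefore also an upper bound on the worst efficiency over all scalar finite models.

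## 3 The efficiency bound

### 3.1 Formulation

**Theorem 1** *Fix $\alpha\in\mathbb R$.*

(a) *Let $\alpha\ge-1/2$. Suppose that, for some constants $c_n>0$,*
$$c_n^{-1}N_n(y/\sqrt n)\to|y|^q\quad\text{for every }y\in\mathbb R, \tag{4}$$
*as holds for the fixed generator $|\delta|^q$. Then $\mathrm{eff}(\mathbf N,\mathcal F)\to e_\alpha$ uniformly over scalar finite models as $\ell(\mathcal F)\to0$, so $\mathrm{GE}(\mathbf N)=e_\alpha$. Over all scalar finite models, the efficiency is at least a positive constant depending only on $\alpha$.*

(b) *If $\mathrm{GE}(\mathbf N)>0$, there is a constant $M$ such that*
$$\limsup_{n\to\infty}\frac{\bar N_n(y/\sqrt n)}{\bar N_n(z/\sqrt n)}\le M\Big(\frac yz\Big)^q\quad\text{for all }y,z\ge M. \tag{5}$$
*In particular, GE is zero for every rule when $\alpha<-1/2$, and for every fixed regular generator when $\alpha\ne0$.*

(c) *If $\alpha\ge-1/2$, every rule satisfies $\mathrm{GE}(\mathbf N)\le e_\alpha$.*

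(d) *If $\alpha>-1/2$, a fixed generator $N$ has guaranteed efficiency $e_\alpha$ if and only if*
$$\lim_{\delta\downarrow0}N(y\delta)/N(\delta)=|y|^q\quad\text{for every }y\in\mathbb R.$$

The exponent has a simple explanation. The residual in a cell of probability $f$ has size $(nf)^{-1/2}$. Its $q$th power cancels the weight $f^{1+\alpha}$ in (1), so all standardized residuals count equally.

### 3.2 Reduction to a regression problem

Let the $Z_x$ be independent standard normal variables. Put $\zeta=\sum_xb_xZ_x$ and $W_x=Z_x-b_x\zeta$, so that $W$ has covariance matrix $I-bb^{\mathrm T}$.

**Lemma 2** *Fix a finite model. Suppose that, along a subsequence, $c_n^{-1}N_n(y/\sqrt n)\to\rho(y)<\infty$ for every $y$, where $c_n>0$. Suppose that the set of minimizers of*
$$Q(t)=\sum_xb_x^q\,\rho\Big(\frac{W_x-a_x^{\mathrm T}t}{b_x}\Big) \tag{6}$$
*is nonempty and compact. Let $T^-$ and $T^+$ be the least and greatest values of $|t|$ on that set.*

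(i) *If $p=1$, then $1/\mathrm{eff}(\mathbf N,\mathcal F)\ge E(T^-)^2$.*

(ii) *Suppose that the convergence holds along the full sequence and that $\rho(y)>0$ for $y\ne0$. If $p=1$, then $1/\mathrm{eff}(\mathbf N,\mathcal F)\le E(T^+)^2$. For any $p$, if $Q$ has a unique minimizer $T$, then $\hat t_n\to T$ in distribution.*

*Proof* The vector with entries $W_{n,x}=\sqrt n\{d_n(x)-b_x^2\}/b_x$ converges in distribution to $W$. By the Skorokhod representation, we may assume that it converges almost surely.

At $\theta=\theta_0+\mathcal I^{-1/2}t/\sqrt n$, we have $\sqrt n\,\delta(x)\to(W_x-a_x^{\mathrm T}t)/b_x$ and $f_\theta^{1+\alpha}(x)\to b_x^q$, locally uniformly in $t$. Pointwise convergence of finite convex functions is locally uniform, so $c_n^{-1}C(d_n,f_\theta)\to Q(t)$ locally uniformly. Every finite limit point of $\hat t_n$ therefore minimizes $Q$. Thus $\liminf|\hat t_n|\ge T^-$ along the subsequence, and Fatou's lemma gives (i).

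For (ii), note that
$$c_n^{-1}C(d_n,f_{\hat\theta_n})\le c_n^{-1}C(d_n,f_{\theta_0})\to Q(0).$$
The weights $f_\theta^{1+\alpha}$ are bounded away from zero on $\Theta$. Each $N_n$ is monotone on either side of zero, and $\rho(y)\to\infty$ as $|y|\to\infty$. Hence all residuals at $\hat\theta_n$ are $O(n^{-1/2})$, and $|f_{\hat\theta_n}-f_{\theta_0}|=O(n^{-1/2})$.

The model assumptions give $|f_\theta-f_{\theta_0}|\ge c|\theta-\theta_0|$ on $\Theta$ for some $c>0$. So $\hat t_n$ is almost surely bounded, and its distance from the set of minimizers tends to zero. Both claims follow. □

The next lemma is a form of the usual limit theorem for convex regression. We include the proof because the errors $W_x$ are dependent.

**Lemma 3** *Consider a sequence of finite models with fixed $p$ and leverage $\ell\to0$. Attach to each cell a convex function $\rho_x$ whose right derivative satisfies $|\psi_x(z)|\le M(1+|z|)^M$, with $M$ fixed. Put $h_x=EZ\psi_x(Z)$ and $v_x=\operatorname{Var}\psi_x(Z)$. Suppose that*
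$$\sum_xa_xE\psi_x(Z)=\sum_xh_xb_xa_x=0,\qquad\sum_xh_xa_xa_x^{\mathrm T}\to hI_p,\qquad\sum_xv_xa_xa_x^{\mathrm T}\to vI_p,$$
*with $h>0$. Then any sequence of minimizers of $Q(t)=\sum_x\rho_x(W_x-a_x^{\mathrm T}t)$ converges in distribution to $\mathcal N_p(0,vh^{-2}I_p)$.*

*Proof* Set aside the cells with $b_x>\ell^{1/8}$. There are at most $\ell^{-1/4}$ of them, and for fixed $t$ they contribute $O_P(\ell^{1/4})$ to $Q(t)-Q(0)$.

For the other cells and fixed $(t,z)$, put $w_x=a_x^{\mathrm T}t+b_xz$. Then $\max|w_x|\to0$ and $\sum w_x^2\le|t|^2+z^2$. Let
$$r_x=\rho_x(Z_x-w_x)-\rho_x(Z_x)+w_x\psi_x(Z_x).$$
Differentiating the normal density under the integral gives $Er_x=h_xw_x^2/2+O(|w_x|^3)$, uniformly in $x$.

By convexity, $0\le r_x\le|w_x|\Delta_x$, where $\Delta_x=|\psi_x(Z_x-w_x)-\psi_x(Z_x)|$. Monotonicity of $\psi_x$ gives
$$E\Delta_x=|E\psi_x(Z-w_x)-E\psi_x(Z)|=O(|w_x|).$$
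Since $E\Delta_x^3=O(1)$, the Cauchy–Schwarz inequality gives $E\Delta_x^2=O(|w_x|^{1/2})$. Hence $\operatorname{Var}\sum r_x\to0$, and
$$\sum r_x=\tfrac12\sum h_xw_x^2+o_P(1).$$

The left side is convex in $(t,z)$. The quadratic forms on the right have bounded coefficients, so we may assume that they converge by passing to subsequences. Pointwise convergence in probability of convex functions to a nonrandom limit is uniform on compact sets (Pollard 1991). We may therefore substitute the standard normal variable $\zeta$ for $z$.

Subtract the value at $t=0$, and restore the omitted cells in each sum at a cost of $O_P(\ell^{1/4})$. The cross term $\zeta\sum h_xb_xa_x^{\mathrm T}t$ vanishes, which leaves
$$Q(t)-Q(0)=-t^{\mathrm T}S+\tfrac12h|t|^2+o_P(1),\qquad S=\sum_xa_x\psi_x(Z_x).$$
Lyapunov's theorem gives $S\to\mathcal N_p(0,vI_p)$. For convex processes with such an expansion, the minimizers equal $S/h+o_P(1)$ (Hjort and Pollard 1993). □

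## 4 Asymptotic properties of the generator of order $2+2\alpha$

### 4.1 Efficiency

Let $q\ge1$. Under (4), the cell weights cancel in (6), and
$$Q(t)=\sum_x|W_x-a_x^{\mathrm T}t|^q. \tag{7}$$
We need a tail bound for its minimizers that holds in every scalar model.

**Lemma 4** (i) *Suppose that $Eg_x(Z)=0$ and $|g_x(z)|\le M(1+|z|)^M$. Then, for real numbers $c_x$,*
$$E\Big\{\sum_xc_xg_x(W_x)\Big\}^{12}\le M_1\Big(\sum_xc_x^2\Big)^6,$$
*where $M_1$ depends only on $M$.*

(ii) *For (7) with $p=1$, we have $P(T^+\ge t)\le M_2t^{-3}$ for all $t>0$, where $M_2$ depends only on $q$.*

*Proof* (i) List the cells, and single out the first at which the cumulative sum of $b_x^2$ exceeds $1/2$. This cell's term satisfies the bound directly. The cells before it and those after it form two groups, each of probability at most $1/2$.

Within either group, the covariance matrix of $W$ is at most the identity and has determinant at least $1/2$. The joint density is therefore at most $\sqrt2$ times that of independent standard normal variables. Apply the Marcinkiewicz–Zygmund inequality to each group under independence, and combine the three parts by Minkowski's inequality.

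(ii) Let $\psi(z)=|z|^{q-1}\operatorname{sgn}z$ and $W_x'=W_x\operatorname{sgn}a_x$, ignoring cells with $a_x=0$. Almost surely, $Q$ is differentiable at $-t$. If it has a minimizer in $(-\infty,-t]$, then
$$S_t:=\sum_x|a_x|\,\psi(W_x'+t|a_x|)\le0.$$
The function $G(r)=E\psi(Z+r)$ vanishes at zero and has a positive continuous derivative. So $G(r)\ge cr$ on $[0,1]$ for some $c\in(0,1]$. It suffices to consider $t\ge4/c^2$.

Let $D=\{x:|a_x|\le t^{-1/2}\}$ and $w=\sum_Da_x^2$. There are at most $t$ cells outside $D$. Except with probability $t\exp(-t/8)$, all of them satisfy $W_x'+t|a_x|\ge\sqrt t/2\ge1$. They then contribute at least $1-w$ to $S_t$.

On $D$, we use
$$\psi(W_x'+t|a_x|)\ge\psi(W_x'+\sqrt t|a_x|)=:G(\sqrt t|a_x|)+g_x(W_x).$$
The functions $g_x$ satisfy the conditions of (i), uniformly in $t$ and the model. Off the exceptional event,
$$S_t-\sum_D|a_x|g_x(W_x)\ \ge\ 1-w+c\sqrt t\,w\ \ge\ 1+\tfrac12c\sqrt t\,w\ \ge\ (2c\sqrt t\,w)^{1/2}.$$
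If $w=0$, this gives $S_t\ge1$. Otherwise, part (i) and Markov's inequality apply. In both cases,
$$P(S_t\le0)\le t\exp(-t/8)+M_1(2c)^{-6}t^{-3}.$$
The other tail is symmetric. □

*Proof of Theorem 1(a)* By Lemma 2,
$$E(T^-)^2\le1/\mathrm{eff}(\mathbf N,\mathcal F)\le E(T^+)^2.$$
Lemma 4 bounds the right side uniformly over all scalar models, and shows that $(T^\pm)^2$ are uniformly integrable.

Now take any sequence of models with leverage tending to zero. Apply Lemma 3 with $\rho_x(z)=|z|^q/q$. Here $E\psi_x(Z)=0$, $h_x=\mu_q$ and $v_x=\mu_{2q-2}$, so its conditions follow from (2). Both bounds therefore tend to $\mu_{2q-2}/\mu_q^2=1/e_\alpha$. □

For $q>1$, the function (7) is strictly convex. Lemmas 2 and 3 then give the following result for vector parameters.

**Corollary 5** *Let $\alpha>-1/2$, and assume (4). In every finite model, $\hat t_n$ converges in distribution to the minimizer $T$ of (7). For each fixed $p$, the law of $T$ tends to $\mathcal N_p(0,e_\alpha^{-1}I_p)$ as the leverage tends to zero.*

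### 4.2 Retaining a prescribed treatment of outliers

Condition (4) concerns only residuals of order $n^{-1/2}$. It can be met within the regular class by a small modification of any given generator.

**Proposition 6** *Let $\alpha>-1/2$, and let $N_0$ be regular. There is a rule of regular generators satisfying (4) such that $N_n=N_0$ in a neighborhood of zero depending on $n$, $N_n'=N_0'$ for $|\delta|\ge n^{-1/4}$, and $\sup_{\delta>-1}|N_n-N_0|=O(n^{-1/2})$.*

*Proof* It suffices to consider large $n$. Choose $\kappa_n>0$ so that $\kappa_n(n^{-1/4}/2)^{q-1}<|N_0'(\pm n^{-1/4})|$. Then choose $\epsilon_n\in(0,1/n)$ so that $|N_0'(\pm\epsilon_n)|<\kappa_nn^{1-q}$. Put $N_n(0)=0$ and
$$N_n'(\delta)=\begin{cases}N_0'(\delta),&|\delta|\le\epsilon_n\text{ or }|\delta|\ge n^{-1/4},\\ \kappa_n|\delta|^{q-1}\operatorname{sgn}\delta,&1/n\le|\delta|\le n^{-1/4}/2.\end{cases}$$
The strict inequalities allow the four gaps to be filled so that $N_n'$ is strictly increasing and twice differentiable.

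For fixed $y\ne0$, we have $N_n(y/\sqrt n)=\kappa_n\{|y|^qn^{-q/2}/q+O(n^{-q})\}$, which gives (4). Both derivatives are $O(n^{-1/4})$ on $|\delta|\le n^{-1/4}$, and they agree elsewhere. This gives the uniform bound. □

**Remark 1** In a finite model, for each $n$, the functionals generated by $N_n$ and $N_0$ coincide near $f_{\theta_0}$. So they have the same influence functions of every order. Under a fixed positive contaminated distribution with a unique best-fitting parameter for $N_0$, the uniform bound shows that $\hat\theta_n$ converges to that parameter. The neighborhood on which $N_n=N_0$ shrinks quickly, however, and we make no claim about contamination of order $n^{-1/2}$.

## 5 Limits on the efficiency of all generators

### 5.1 The order of the generator is forced

We use models in which two cells carry very little information. If the generator has the wrong order, their probabilities can be chosen so that these two cells determine the estimate.

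*Proof of Theorem 1(b)* There are $\ell>0$ and $R<\infty$ such that $1/\mathrm{eff}(\mathbf N,\mathcal F)\le R$ for all scalar models of leverage at most $\ell$. Let $2c_0$ be the integral of $(2\pi)^{-1}\exp(-|w|^2)$ over the square $(2,2.2)\times(-2.2,-2)$. Fix an integer $k>\max(2,1/\ell,R/c_0)$.

Given $s,\sigma\ge2\sqrt k$, consider the model $f_\theta(x)=b_x^2+\theta a_xb_x$ with $2k+1$ cells defined as follows.

- The first $2k$ cells form $k$ pairs, with $a_x=\pm(2k)^{-1/2}$ in each pair and $a_1>0$.
- The first pair has $b_x=1/s$, and the other pairs have $b_x=1/\sigma$.
- The last cell has $a_x=0$ and takes the remaining probability.

The leverage is $1/(2k)$. The last cell adds a constant to the divergence, which we omit.

The covariance matrix of $(W_1,W_2)$ has eigenvalues in $[1/2,1]$, so its density is at least $(2\pi)^{-1}\exp(-|w|^2)$. Also $E|W|^2=2k$. With $K=(2k/c_0)^{1/2}$, the open set
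$$U=\{w:\ 2<w_1<2.2,\ -2.2<w_2<-2,\ |w|<K\}$$
therefore satisfies $\liminf P(W_n\in U)\ge P(W\in U)\ge c_0$.

At $\theta=t/\sqrt n$, the residuals are
$$\delta(x)=\frac{W_{n,x}-a_xt}{\sqrt n\,b_x}\cdot\frac{b_x^2}{f_\theta(x)},$$
and the last factor tends to one uniformly for bounded $t$. Put
$$X_n=s^{-q}\bar N_n(s/\sqrt n),\qquad Y_n=\sigma^{-q}\bar N_n\{(K+3)\sigma/\sqrt n\}.$$

Let $n$ be large and $W_n\in U$. For $|t|\le\sqrt k$, we have $\delta(1)\ge s/\sqrt n$ and $\delta(2)\le-s/\sqrt n$. The divergence is then at least $0.9X_n$.

At $t=2\sqrt{2k}$, these two residuals have opposite signs and absolute values at most $s/(4\sqrt n)$. By convexity, they contribute at most $0.3X_n$. The other pairs contribute at most $3kY_n$.

Consequently, $X_n>5kY_n$ forces $|\hat t_n|>\sqrt k$ on the event $W_n\in U$. If this inequality held for infinitely many $n$, we would have $1/\mathrm{eff}\ge c_0k>R$. So $X_n\le5kY_n$ for all large $n$. Taking $y=s$ and $z=(K+3)\sigma$ gives (5).

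For $y\ge z$, convexity shows that the ratio in (5) is at least $y/z$. Hence (5) is impossible when $q<1$. For a fixed regular generator, the ratio tends to $(y/z)^2$, so (5) forces $q=2$. □

### 5.2 Generators tailored to the model

From now on, $\alpha\ge-1/2$. Call a scalar model *symmetric* if its cells can be paired so that paired cells have equal $b_x$ and opposite $a_x$. For a model with $m$ cells, put $s_x=1/(\sqrt m\,b_x)$. Its *information profile* is the probability measure that gives mass $a_x^2$ to $s_x$.

A *$\nu$-sequence* is a sequence of symmetric models $\mathcal F_j$, with $m_j$ cells, such that

- the leverage tends to zero, which implies $m_j\to\infty$;
- all the $s_x$ lie in one compact subset of $(0,\infty)$;
- the information profiles converge weakly to $\nu$.

Every compactly supported probability measure $\nu$ on $(0,\infty)$ occurs in this way, up to a change of scale. To see this, take $j$ pairs with $a_x=\pm(2j)^{-1/2}$. Let $1/b_x$ in the $i$th pair be proportional to the $(i-\frac12)/j$ quantile of $\nu$. The limiting profile is the image of $\nu$ under $s\mapsto\kappa s$, where $\kappa^2=\int s^{-2}d\nu$.

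For a nonconstant, nondecreasing function $\psi$ of polynomial growth, define
$$h_\psi(s)=s^{1-q}EZ\psi(sZ),\qquad v_\psi(s)=s^{2-2q}\operatorname{Var}\psi(sZ),\qquad\mathcal R(\psi,\nu)=\frac{(\int h_\psi\,d\nu)^2}{\int v_\psi\,d\nu}.$$

**Lemma 7** *Let $\mathcal F_j$ be a $\nu$-sequence, and let $\mathbf N^j$ be rules. For each $j$, suppose that positive multiples of the functions $N_n^j(y\sqrt{m_j/n})$ converge to $\rho_j(y)$ along a subsequence of $n$. Suppose also that $\rho_j(y)\le M(1+|y|)^M$ with $M$ fixed, and that $\rho_j\to\rho\not\equiv0$ pointwise. Then*
$$\limsup_j\mathrm{eff}(\mathbf N^j,\mathcal F_j)\le\mathcal R(\rho',\nu).$$

*Proof* Up to a positive factor, (6) becomes
$$Q_j(t)=\sum_xs_x^{-q}\rho_j\{s_x(W_x-a_xt)\}. \tag{8}$$
For large $j$, the function $\rho_j$ tends to infinity on at least one side. Since the $a_x$ take both signs, the minimizers of $Q_j$ form a nonempty compact set.

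By convexity, the derivatives $\rho_j'$ have a common polynomial bound and converge almost everywhere to $\rho'$. Write the expectations defining $h$ and $v$ as integrals against $\phi(y/s)$. Dominated convergence shows that $h_{\rho_j'}$ and $v_{\rho_j'}$ converge to the continuous functions $h_{\rho'}$ and $v_{\rho'}$, uniformly on compact subsets of $(0,\infty)$. Moreover, $h_{\rho'}(s)\ge s^{-q}E\rho(sZ)>0$ and $v_{\rho'}\ge h_{\rho'}^2$.

Symmetry supplies the two vanishing sums in Lemma 3. The minimizers of (8) therefore converge in distribution to $\mathcal N(0,1/\mathcal R(\rho',\nu))$. The result follows from Lemma 2(i) and Fatou's lemma. □

Define
$$A(y)=y\int s^{-q-1}\phi(y/s)\,d\nu(s),\qquad B(y)=\int s^{1-2q}\phi(y/s)\,d\nu(s),$$
$$\mathcal E_\alpha(\nu)=\int_{-\infty}^\infty\frac{A(y)^2}{B(y)}\,dy. \tag{9}$$
A change of scale in $\nu$ leaves $\mathcal E_\alpha(\nu)$ unchanged.

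**Theorem 8** *Let $\alpha\ge-1/2$, and let $\mathcal F_j$ be a $\nu$-sequence. Suppose that the rules $\mathbf N^j$ satisfy*
$$\limsup_{n\to\infty}\frac{\bar N_n^j(y\sqrt{m_j/n})}{\bar N_n^j(\sqrt{m_j/n})}\le My^M \tag{10}$$
*for some $M$, all $y\ge1$ and all large $j$. Then*
$$\limsup_j\mathrm{eff}(\mathbf N^j,\mathcal F_j)\le\mathcal E_\alpha(\nu).$$
*If $\alpha\ge0$, put $\psi_\nu=A/B$. The generators with derivative proportional to $\psi_\nu(\delta\sqrt{n/m_j})$ are regular after normalization and satisfy (10). Their efficiency tends to $\mathcal E_\alpha(\nu)$.*

*Proof* A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. By (10), for each large $j$, the functions $N_n^j(y\sqrt{m_j/n})/\bar N_n^j(\sqrt{m_j/n})$ therefore have a subsequential limit $\rho_j$. It satisfies $\bar\rho_j(1)=1$ and $\rho_j(y)\le M(1+|y|)^M$. Pass to a subsequence of $j$ along which the efficiencies tend to their upper limit and $\rho_j\to\rho$.

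Let $\psi_o$ be the odd part of $\psi=\rho'$. Odd and even functions of $Z$ are uncorrelated, so
$$\int h_\psi\,d\nu=\int\psi_oA\,dy,\qquad\int v_\psi\,d\nu\ge\int\psi_o^2B\,dy.$$
The Cauchy–Schwarz inequality gives $\mathcal R(\psi,\nu)\le\mathcal E_\alpha(\nu)$, with equality for $\psi=A/B$. Lemma 7 now proves the bound.

For attainment, note that $\psi_\nu(y)/y$ is the mean of $s^{2\alpha}$ under the law proportional to $s^{1-2q}\phi(y/s)\,d\nu(s)$. Its derivative with respect to $y^2$ is the covariance of $s^{2\alpha}$ and $-1/(2s^2)$ under this law. For $\alpha\ge0$, both functions are nondecreasing, so the covariance is nonnegative.

It follows that $\psi_\nu$ is smooth and odd, has at most linear growth, and has derivative bounded below by a positive constant. This proves regularity and (10).

For these generators, every $\rho_j$ may be taken to be the primitive of $\psi_\nu$ vanishing at zero. Then $Q_j''\ge c>0$ in (8), with $c$ independent of $j$. The unique minimizer satisfies $|T_j|\le|Q_j'(0)|/c$, so Lemma 4(i) bounds $ET_j^{12}$ uniformly. Lemma 2 and the normal limit in the proof of Lemma 7 give
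$$1/\mathrm{eff}(\mathbf N^j,\mathcal F_j)=ET_j^2\to1/\mathcal E_\alpha(\nu).\qquad\square$$

**Remark 2** A fixed regular generator corresponds to a linear $\psi$, with limiting efficiency $(\int s^{-2\alpha}d\nu)^2/\int s^{-4\alpha}d\nu$. If $\alpha>0$ and $\nu$ is not a point mass, the covariance above is strictly positive, so $\psi_\nu$ is not linear. The tailored generator then strictly improves on the DPD. It does not reach full efficiency, because
$$A(y)^2/B(y)<y^2\int s^{-3}\phi(y/s)\,d\nu(s)\qquad(y\ne0),$$
and the right side integrates to one.

### 5.3 Least favorable models

The hardest models spread their information evenly over many orders of magnitude of cell probability.

*Proof of Theorem 1(c)* We may assume that $\mathrm{GE}(\mathbf N)>0$. By part (b), condition (10) then holds with $\mathbf N^j=\mathbf N$ for every $\nu$-sequence. Theorem 8 gives $\mathrm{GE}(\mathbf N)\le\mathcal E_\alpha(\nu)$ for every compactly supported $\nu$.

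Take $d\nu_L=ds/(Ls)$ on $[1,\exp L]$. For $y>0$, the substitution $z=y/s$ gives
$$A(y)=\frac{y^{-q}}L\int z^q\phi(z)\,dz,\qquad B(y)=\frac{y^{1-2q}}L\int z^{2q-2}\phi(z)\,dz,$$
where both integrals are over $[y\exp(-L),y]$. Putting $y=\exp(Lr)$ in (9), we obtain
$$\mathcal E_\alpha(\nu_L)=2\int_{-\infty}^\infty H_L(r)\,dr,\qquad H_L(r)=\frac{(\int_Jz^q\phi)^2}{\int_Jz^{2q-2}\phi},$$
where $J=[\exp\{L(r-1)\},\exp(Lr)]$.

For $0<r<1$, the interval $J$ increases to $(0,\infty)$ as $L\to\infty$, so $H_L(r)\to e_\alpha/2$. By the Cauchy–Schwarz inequality, $H_L(r)\le\int_Jz^2\phi$. This is at most $1/2$ for all $r$. It is at most $\exp(3Lr)$ for $r<0$, and at most $\mu_3\exp\{-L(r-1)\}$ for $r>1$. Dominated convergence gives $\mathcal E_\alpha(\nu_L)\to e_\alpha$. □

### 5.4 Characterization of the optimal generators

*Proof of Theorem 1(d)* Sufficiency follows from part (a) with $c_n=N(1/\sqrt n)$. For necessity, suppose that the fixed generator $N$ has guaranteed efficiency $e_\alpha$.

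*Step 1: limits at the origin.* Given $\lambda>0$, choose $y,z\ge M$ in (5) with $y/z=2\lambda$. For small $\delta>0$, choose $n$ with $z/\sqrt n\le\delta\le2z/\sqrt n$. Monotonicity gives
$$\limsup_{\delta\downarrow0}\bar N(\lambda\delta)/\bar N(\delta)\le M(2\lambda)^q.$$
Hence every sequence $\delta_k\downarrow0$ has a subsequence along which $N(y\delta_k)/\bar N(\delta_k)\to\rho(y)$ locally uniformly. The limit satisfies $\bar\rho(1)=1$ and $\rho(y)\le M|2y|^q$. By convexity, $\psi=\rho'$ satisfies $|\psi(y)|\le M_1|y|^{q-1}$. It suffices to show that every such limit equals $|y|^q/2$.

*Step 2: a pointwise inequality.* Let $\nu$ be compactly supported, and use the models constructed in Sect. 5.2, with scale factor $\kappa$. Along sample sizes $n_k\sim m_j\kappa^2/\delta_k^2$, Lemma 7 applies with $\rho_j(y)=\rho(y/\kappa)$. The scale factor cancels in $\mathcal R$, so $\mathcal R(\psi,\nu)\ge e_\alpha$ for every such $\nu$.

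Thus the convex hull of the points $(h_\psi(s),v_\psi(s))$, $s>0$, is disjoint from the open convex set $\{(h,v):e_\alpha v>h^2\}$. A line separating the two sets cannot be vertical, and it may be raised until it touches the parabola. There is therefore a constant $c$ such that
$$e_\alpha v_\psi(s)\le2c\,h_\psi(s)-c^2\quad\text{for all }s>0. \tag{11}$$
Since $h_\psi$ and $v_\psi$ are positive, so is $c$. After multiplying $\psi$ by a positive constant, we may assume that $c=\mu_q$.

*Step 3: the limit is a power.* Write the odd part of $\psi$ as $y^{q-1}\{1+g(\log y)\}$ for $y>0$. The function $g$ is bounded. Let $\xi_1$ and $\xi_2$ be distributed as $\log|z|$ under the densities $|z|^q\phi(z)/\mu_q$ and $|z|^{2q-2}\phi(z)/\mu_{2q-2}$, respectively. Both are integrable. With $r=\log s$, and with $\psi_e$ the even part of $\psi$,
$$h_\psi(s)=\mu_q\{1+Eg(r+\xi_1)\},$$
$$v_\psi(s)=\mu_{2q-2}E\{1+g(r+\xi_2)\}^2+s^{2-2q}\operatorname{Var}\psi_e(sZ).$$
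Since $e_\alpha\mu_{2q-2}=\mu_q^2$, inequality (11) implies
$$Eg^2(r+\xi_2)\le2E\{g(r+\xi_1)-g(r+\xi_2)\}.$$
Integration over $[-L,L]$ gives
$$\int_{-L}^LEg^2(r+\xi_2)\,dr\le2E\int_{\xi_2}^{\xi_1}\{g(r+L)-g(r-L)\}\,dr. \tag{12}$$

As $L\to\infty$, the left side increases to $\int g^2$. The right side is at most $4\|g\|_\infty E|\xi_1-\xi_2|$. Hence $g$ is square integrable. Its integrals over intervals of fixed length then tend to zero as the intervals move to infinity. By dominated convergence, the right side of (12) tends to zero. So $g=0$ almost everywhere.

Now (11) forces $\operatorname{Var}\psi_e(sZ)=0$, so $\psi_e$ is constant almost everywhere. That constant is zero, because $\psi(y)=O(|y|^{q-1})$ at the origin and $q>1$. Therefore $\rho$ is a multiple of $|y|^q$, and $\bar\rho(1)=1$ identifies the multiple. □

## 6 Example: a grouped normal mean

Let $\alpha>0$, and consider the model $\mathcal N_p(\theta,I_p)$. Group the observations into small congruent cubes covering a large box, and pool the rest into one cell. Let the box expand, and then let the mesh tend to zero. The leverage tends to zero, and the information tends to that of the ungrouped model.

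For a fixed regular generator, the sandwich formula in Corollary 5 of Maji et al. (2019) gives the limiting efficiency
$$\frac{(\int x_1^2f^{1+\alpha})^2}{\int x_1^2f^{1+2\alpha}}=\Big\{\frac{1+2\alpha}{(1+\alpha)^2}\Big\}^{1+p/2},$$
where $f$ is the standard normal density on $\mathbb R^p$. This decays exponentially in $p$. By Corollary 5 above, the corresponding normal limit for $|\delta|^{2+2\alpha}$ has efficiency $e_\alpha$ in every fixed dimension.

**Table 1** Limiting efficiency for a finely grouped normal mean

| Generator | $\alpha=0.1$ | $\alpha=0.25$ | $\alpha=0.5$ | $\alpha=1$ |
|---|---|---|---|---|
| Fixed regular, $p=1$ | 0.988 | 0.941 | 0.838 | 0.650 |
| Fixed regular, $p=3$ | 0.979 | 0.903 | 0.745 | 0.487 |
| Fixed regular, $p=10$ | 0.951 | 0.783 | 0.493 | 0.178 |
| Power $2+2\alpha$, any $p$ | 0.991 | 0.953 | 0.849 | 0.600 |

The column for $\alpha=1$ shows that the minimax generator need not be better in every model. In all entries, the sample size tends to infinity before the grid is refined. They describe samples with large expected cell counts, which is a demanding requirement when $p$ is large.

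## 7 Conclusion

The asymptotic efficiency of a minimum C-divergence estimator depends on its generator once the generator may be non-quadratic or may vary with the sample size. For $\alpha\ge-1/2$, in scalar finite models of vanishing leverage, the best possible guarantee is exactly $e_\alpha$. For $\alpha>-1/2$, a fixed generator attains it precisely when it is asymptotically even and regularly varying of index $2+2\alpha$ at the origin. Its treatment of large residuals is unrestricted.

Some questions remain. For models with large leverage, we have proved a uniform positive efficiency for $|\delta|^{2+2\alpha}$, but we have not determined whether it is always at least $e_\alpha$. The bound in Theorem 1(c) persists when more models are added to the class, whereas attainment is proved here only for finite support. Kernel-smoothed estimators have different dependence among their residuals and are not covered by either result.

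## References

Basu, A., Harris, I. R., Hjort, N. L., Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, *85*, 549–559.

Ghosh, A. (2015). Asymptotic properties of minimum S-divergence estimator for discrete models. *Sankhya A*, *77*, 380–407.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, *31*, 1208–1211.

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo. arXiv:1107.3806.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, *1*, 799–821.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, *22*, 1081–1114.

Maji, A., Ghosh, A., Basu, A., Pardo, L. (2019). Robust statistical inference based on the C-divergence family. *Annals of the Institute of Statistical Mathematics*, *71*, 1289–1322.

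Mattheou, K., Lee, S., Karagrigoriou, A. (2009). A model selection criterion based on the BHHJ measure of divergence. *Journal of Statistical Planning and Inference*, *139*, 228–235.

Nyquist, H. (1983). The optimal $L_p$ norm estimator in linear regression models. *Communications in Statistics: Theory and Methods*, *12*, 2511–2524.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, *7*, 186–199.

Roy, S., Basu, S., Ghosh, A., Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Vonta, F., Karagrigoriou, A. (2010). Generalized measures of divergences in survival analysis and reliability. *Journal of Applied Probability*, *47*, 216–234.
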